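# The Sample Complexity of Large-Batch Gradient Descent for Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well gradient descent generalizes when it is applied, without smoothing, to the empirical conditional value-at-risk (CVaR) of a smooth convex loss. With $n$ samples, $T\le n$ full-batch iterations and step size $\eta\le1/\sqrt T$, the worst-case excess CVaR over all dimensions is $\tilde\Theta(\min\{1,1/(\eta T)\}+\eta^2T^2/n)$. The best step size gives $\tilde\Theta(T^{-1/2}+n^{-1/3})$. The upper bound holds for every batch size and extends to arbitrary data-dependent reweighting of the samples. For the lower bound, we show that full-batch gradient descent on the CVaR of affine losses over a Euclidean ball can execute a program that computes an error-correcting encoding of its own training set.

## 1 Introduction

Suppose that a decision $w$ in a convex set $K$ incurs the loss $\ell(w;z)$, where $z$ follows an unknown distribution $\mathcal D$. A risk-averse learner uses $n$ samples to minimize $\mathrm{CVaR}_{\mathcal D}(w)$, the mean of the largest $\alpha$-fraction of the losses. The usual method adds a threshold variable $\tau$ and runs gradient descent on the function of Rockafellar and Uryasev [17],
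$$f(w,\tau;z)=\tau+\tfrac1\alpha[\ell(w;z)-\tau]_+ .$$

Even for smooth $\ell$, this function has a kink, and the stability analysis of Hardt et al. [11] no longer applies. Soma and Yoshida [19] therefore smoothed the kink at the scale of the step size and obtained excess CVaR $O(n^{-1/2})$ with sample reuse. This leaves open *whether the unsmoothed method generalizes*.

We study this question for large batches, where samples are reused although the number $T$ of iterations may be far below $n$. General theory says little here. For arbitrary convex Lipschitz losses, gradient descent with the standard step size $1/\sqrt T$ can have constant excess risk, however large $n$ is [1]. In $f$, on the other hand, each sample has only one kink, and a large batch averages many of them. One might expect this averaging to replace smoothing. We show that it prevents constant excess risk when $T\ll n$, but does not restore the optimal rate.

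### 1.1 Our Contribution

We treat $\alpha\in(0,1)$ as a constant. Losses are convex, $1$-Lipschitz and $\beta$-smooth, and $K$ lies in the unit ball.

- For every batch size, the unsmoothed method has excess CVaR
$$\tilde O\Big(\frac1{\eta T}+\eta+\frac1{\sqrt n}+\frac{\beta\eta^2T^2}{n}\Big).$$
This follows from a generalization theorem for all methods that reweight sample gradients.
- For full batches, $T\le n$ and $\eta\le1/\sqrt T$, this bound (capped at $1$) is tight up to logarithmic factors. The instance that realizes the last term uses the unit ball. It also works for sufficiently large minibatches and sufficiently narrow smoothing.
- For $\beta=1$, full-batch descent reaches accuracy $\varepsilon$ only if $\max\{n,T\}=\tilde\Omega(\varepsilon^{-3})$, while $n=\tilde O(\varepsilon^{-3})$ and $T=O(\varepsilon^{-2})$ suffice. Its optimal total cost is $nT=\tilde\Theta(\varepsilon^{-5})$.

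The table compares full-batch rates for $T\le n$, ignoring logarithms.

| Objective | Step size $1/\sqrt T$ | Best step size |
|---|---|---|
| Smoothed CVaR (by the argument of [11, 19]) | $T^{-1/2}$ | $T^{-1/2}$ |
| **Unsmoothed CVaR (this paper)** | $T^{-1/2}+T/n$ | $T^{-1/2}+n^{-1/3}$ |
| General convex Lipschitz loss [1, 4] | $1$ | $T^{-1/4}$ |

At $T=n$ and $\eta=n^{-1/2}$, smoothing of width proportional to $\eta$ gives excess CVaR $O(n^{-1/2})$, whereas width $\eta/\mathrm{polylog}(n)$ can give $1/\mathrm{polylog}(n)$. Hence the smoothing scale chosen in [19] is necessary up to logarithms.

### 1.2 Related Work

Levy et al. [14] gave optimal CVaR methods that use fresh samples. Curi et al. [8] and Lee et al. [13] proved bounds based on uniform convergence, which fails for smooth convex losses in high dimension [10]. The minibatch rate $O((bn)^{-1/2})$ stated in [19] cannot hold for large $b$ (see Lemma 4.6), so we compare with their $O(n^{-1/2})$ rate.

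The best earlier dimension-free bound that we know for unsmoothed full-batch descent is the stability bound $O(\eta\sqrt T+\eta T/n)$ of Bassily et al. [4]. Overfitting constructions were given by Amir et al. [1] and Livni [16], and by Vansover-Hager et al. [20] for multi-pass SGD. Their individual losses are maxima of many functions, which our setting excludes. Amir et al. [2] obtained nearly optimal rates for generalized linear models, which corresponds to $\beta=0$.

Our upper bound combines sample compression [15], Maurey's sampling argument, and the Bregman decomposition of Carmon et al. [5]. The lower bound uses a penalty in the style of Feldman [10], repeat-accumulate codes [9], and the familiar rotation of a vector by many projections, as in [12]. Chatziafratis et al. [6] simulated circuits by *online* gradient descent on hinge losses, with the examples presented in a prescribed order. Here all examples act at once and have random frequencies, so the dynamics must supply their own clock and error correction.

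### 1.3 Organization

Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The appendices contain standard facts and the remaining proofs.

## 2 Preliminaries

An *instance* consists of a compact convex subset $K\ni0$ of the unit ball of $\mathbb R^d$, a distribution $\mathcal D$, and losses $\ell(\cdot\,;z)$. Each loss is convex and $\beta$-smooth on $\mathbb R^d$, where $0<\beta\le1$, and satisfies $\ell\in[0,1]$ and $\|\nabla\ell\|\le1$ on $K$.

We write $P$ for expectation under $\mathcal D$ and $P_n$ for the average over an i.i.d. sample $S=(z_1,\dots,z_n)$. Let $X=K\times[0,1]$ and $\Lambda=\lceil\log_2(2nT)\rceil$. Implicit constants depend only on $\alpha$, and a tilde hides powers of $\Lambda$.

**Lemma 2.1** ([17, 18]). *We have*
$$\mathrm{CVaR}_{\mathcal D}(w)=\min_{\tau\in[0,1]}Pf(w,\tau)=\max\{\alpha^{-1}P[\psi\,\ell(w)]:0\le\psi\le1,\ P\psi=\alpha\}.$$

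Replacing $P$ by $P_n$ defines $\mathrm{CVaR}_S$. The *excess CVaR* is $\mathrm{ex}(w)=\mathrm{CVaR}_{\mathcal D}(w)-\min_K\mathrm{CVaR}_{\mathcal D}$.

**Algorithm 1 (Unsmoothed Gradient Descent for CVaR).** Start at $(w_1,\tau_1)=(0,\frac12)$. For $t=1,\dots,T$:

1. Draw $b$ indices uniformly with replacement, and let $\pi_{t,i}$ be the fraction equal to $i$. For the *full batch*, written $b=\infty$, set $\pi_{t,i}=1/n$.
2. Set $q_{t,i}=1$ if $\ell(w_t;z_i)>\tau_t$ and $q_{t,i}=0$ if $\ell(w_t;z_i)<\tau_t$. At a tie, use any value in $[0,1]$.
3. Update
$$w_{t+1}=\mathrm{proj}_K\Big(w_t-\frac\eta\alpha\sum_i\pi_{t,i}q_{t,i}\nabla\ell(w_t;z_i)\Big),\qquad
\tau_{t+1}=\mathrm{proj}_{[0,1]}\Big(\tau_t-\eta+\frac\eta\alpha\sum_i\pi_{t,i}q_{t,i}\Big).$$

Return $\bar w=\frac1T\sum_{t=1}^Tw_t$.

## 3 Upper Bound

### 3.1 General Framework

A *reweighted gradient method of mass $L$* starts at $w_1=0$, iterates
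$$w_{t+1}=\mathrm{proj}_K\Big(w_t-\sum_ia_{t,i}\nabla\ell(w_t;z_i)\Big),\qquad a_{t,i}\ge0,\quad\sum_ia_{t,i}\le\frac2\beta,\quad\sum_{t,i}a_{t,i}\le L,$$
and returns the average $\bar w$ of $T$ iterates. The weights may depend arbitrarily on $S$ and on internal randomness. Besides Algorithm 1, examples include the CVaR-on-Minibatch baseline of [19] and adaptive sampling as in [8].

**Theorem 3.1.** *Every reweighted gradient method of mass $L$ satisfies*
$$\mathbf E\,\mathrm{ex}(\bar w)\le2\,\mathbf E\big[\mathrm{CVaR}_S(\bar w)-\min_K\mathrm{CVaR}_S\big]+O\Big(\frac{\Lambda}{\sqrt n}+\frac{\beta L^2\Lambda^3}{n}\Big).$$

The method itself may be unstable. Once its realized weights are frozen, however, its updates are nonexpansive and can be subsampled. For $k\ge1$ and a multiset $I$ of pairs $(t,i)$, let $u_k(I)$ be the average of the first $T$ terms of
$$v_1=0,\qquad v_{t+1}=\mathrm{proj}_K\Big(v_t-\frac{3L}k\sum_{i:(t,i)\in I}\nabla\ell(v_t;z_i)\Big).$$
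This point depends on $S$ only through the samples named in $I$.

**Lemma 3.2.** *For every run and every $k\ge1$, some $I$ with $|I|\le k$ satisfies $\|u_k(I)-\bar w\|^2\le9L^2/k$.*

*Proof.* Fix the run. Give the pairs $(t,i)$ independent Poisson multiplicities with means $ka_{t,i}/(3L)$, so that $\mathbf E|I|\le k/3$. Given $v_t$, the unprojected update has mean $v_t-\sum_ia_{t,i}\nabla\ell(v_t;z_i)$ and variance at most $(3L/k)\sum_ia_{t,i}$. By Lemma A.1,
$$\mathbf E\|v_{t+1}-w_{t+1}\|^2\le\mathbf E\|v_t-w_t\|^2+\frac{3L}k\sum_ia_{t,i}.$$
Summing and using convexity gives $\mathbf E\|u_k(I)-\bar w\|^2\le3L^2/k$. By Markov's inequality, each of the two requirements fails with probability at most $1/3$. ∎

*Proof of Theorem 3.1.* We may assume $n\ge8$. Let $x^*$ minimize $Pf$ over $X$. Subdifferentiation commutes with expectation [18], so there are $g(z)\in\partial f(x^*;z)$ with $\langle Pg,x-x^*\rangle\ge0$ on $X$. They satisfy $\|g\|=O(1)$.

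For $u\in K$, let $f_u$ be $f$ with $\ell(w;z)$ replaced by its tangent $\ell(u;z)+\langle\nabla\ell(u;z),w-u\rangle$. For $x=(w,\tau)$, define the following functions of $z$:
$$\Delta(x)=f(x)-f(x^*)-\langle g,x-x^*\rangle,\qquad\Delta_u(x)=[f_u(x)-f(x^*)-\langle g,x-x^*\rangle]_+ .$$
Convexity and smoothness give
$$0\le\Delta_u(x)\le\Delta(x)\le\Delta_u(x)+\frac\beta{2\alpha}\|w-u\|^2.\tag{1}$$

For fixed $u$, the function $\Delta_u$ is built from affine functions of $x$ with bounded slopes, using sums and $[\cdot]_+$. By the contraction inequality, $\{\Delta_u(x):x\in X\}$ has Rademacher complexity $O(m^{-1/2})$ on $m$ points. The same holds for the class of differences $\Delta_u(x)-\Delta_{u'}(x)$ truncated to any interval.

Let $\bar x=(\bar w,\bar\tau)$, where $P_nf(\bar x)=\mathrm{CVaR}_S(\bar w)$. Put $J=\lfloor\log_2(n/4)\rfloor$ and $u_0=0$, and note that $\|\bar w-u_0\|\le L$. For $1\le j\le J$, let $u_j$ be the point from Lemma 3.2 with $k=2^j$. By (1), the increment $\varphi_j=\Delta_{u_j}(\bar x)-\Delta_{u_{j-1}}(\bar x)$ satisfies
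$$|\varphi_j|\le\min\{\rho_j,\Delta(\bar x)\},\qquad\rho_j=\frac{9\beta L^2}{\alpha2^j}.$$

Fix $j$ and candidate multisets for $u_j$ and $u_{j-1}$. There are at most $(nT+1)^{2^{j+1}}$ choices. Condition on the at most $2^{j+1}\le n/2$ samples that they name. Apply Lemma A.2 to the remaining samples and to the differences truncated to $[-\rho_j,\rho_j]$, with
$$\lambda=1/(2J),\qquad v=2^{j+1}\log(nT+1)+3\log n.$$
Restoring the named samples changes an empirical average by $O(\rho_j2^j/n)$. By a union bound, with probability at least $1-1/n$, every $j$ satisfies
$$(P-P_n)\varphi_j\le\frac{P\Delta(\bar x)}{2J}+O\Big(\frac1{\sqrt n}+\frac{\beta L^2\Lambda^2}n\Big).$$

Sum over $j$ and use $0\le\Delta(\bar x)-\Delta_{u_J}(\bar x)\le\rho_J=O(\beta L^2/n)$. We obtain
$$P\Delta(\bar x)\le2P_n\Delta(\bar x)+\xi,\qquad\xi=2\sup_{x\in X}(P-P_n)\Delta_{u_0}(x)+O\Big(\frac\Lambda{\sqrt n}+\frac{\beta L^2\Lambda^3}n\Big).$$
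The supremum is nonnegative and has expectation $O(n^{-1/2})$. Since $\langle Pg,\bar x-x^*\rangle\ge0$,
$$\begin{aligned}\mathrm{ex}(\bar w)&\le P\Delta(\bar x)+\langle Pg,\bar x-x^*\rangle\le2\big(P_n\Delta(\bar x)+\langle Pg,\bar x-x^*\rangle\big)+\xi\\
&\le2\big(P_nf(\bar x)-\min_XP_nf\big)+2\sqrt5\,\|(P-P_n)g\|+\xi .\end{aligned}$$
Finally, $\mathbf E\|(P-P_n)g\|=O(n^{-1/2})$, and $\mathrm{ex}(\bar w)\le1$ on the exceptional event. ∎

### 3.2 Gradient Descent

**Theorem 3.3.** *For every batch size, Algorithm 1 satisfies*
$$\mathbf E\,\mathrm{ex}(\bar w)=O\Big(\frac1{\eta T}+\eta+\frac\Lambda{\sqrt n}+\frac{\beta\eta^2T^2\Lambda^3}n\Big).$$

*Proof.* The claim is trivial for $\eta>2\alpha$. Otherwise Algorithm 1 is a reweighted gradient method of mass $\eta T/\alpha$. It is also projected stochastic subgradient descent on $P_nf$, so its expected empirical suboptimality is $O(1/(\eta T)+\eta)$. Apply Theorem 3.1. ∎

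## 4 Lower Bound

**Theorem 4.1.** *There are constants $C,n_0$ with the following property. Let $n\ge n_0$, $1\le T_0\le T$ and $\eta^2T_0\le1$. Put $\gamma=\min\{1,T_0/n\}$, and suppose that $\min\{n,b\}\ge\Lambda^C/\gamma^2$. Then there is an instance, with $K$ the unit ball in dimension at most $n$, on which Algorithm 1 satisfies*
$$\mathbf E\,\mathrm{ex}(\bar w)\ge\frac{\beta\eta^2T_0\gamma}{\Lambda^C}-C\eta .$$
*This remains true if $q_{t,i}\in[0,1]$ is arbitrary whenever $|\ell(w_t;z_i)-\tau_t|\le\eta\gamma/\Lambda^C$.*

The last sentence covers the piecewise quadratic smoothing of [19] with that width.

The distribution will contain $N$ rare *data points*, of which a random subset $U$ appears in $S$. The other samples make gradient descent compute a codeword $c(U)$. A smooth penalty then charges exactly the data points outside $U$.

The obstacle is that a kink of probability $p$ moves the iterate by only $O(\eta p)$ per step, so few kinks can be fast. We use polylogarithmically many fast kinks as a controller. Two binary trees of slow kinks, working in parallel, carry bits to and from it.

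### 4.1 The Program

Let $Q=\Lambda^{C_1}$, with the integer $C_1$ fixed below, and take $C$ much larger than $C_1$. In particular $\min\{n,b\}\ge Q^{13}/\gamma^2$. All $o(1)$ terms are uniform as $n\to\infty$. Let $M=2^H$ be the largest power of two not exceeding $\gamma n/Q^7$, and set
$$r=H+2,\qquad N=\Big\lfloor\frac Mr\Big\rfloor,\qquad A=\sqrt{\frac{T_0}{\gamma n}}\ge1,\qquad s=\frac{4MQ^5}n,\qquad\delta=\frac s{Q^3}.$$
Then $2\gamma/Q^2\le s\le4\gamma/Q^2$ and $T_0/(2Q^7)\le MA^2\le T_0/Q^7$.

Consider disjoint $r$-element sets $B_1,\dots,B_N\subseteq[M]$. For $U\subseteq[N]$, let $p_i$ be the parity of $|[i]\cap\bigcup_{z\in U}B_z|$, and define
$$c(U)=(p_1,1-p_1,\dots,p_M,1-p_M).$$
Thus $\|c(U)\|^2=M$.

**Lemma 4.2.** *The sets $B_z$ can be chosen so that $\langle c(U),c(U')\rangle\le(1-\frac1{256})M$ for all $U\ne U'$.*

**Memory.** We use one coordinate of a vector $x$ for each node of two complete binary trees. The *input tree* has depth $H$, root $x_{\rm in}$ and scale $\sigma=s$. The *output tree* has depth $H+1$, root $x_{\rm out}$ and scale $\sigma=1$. Each output leaf $i$ also has an accumulator coordinate $x_{{\rm acc},i}$, and we write $y_i=x_{{\rm acc},i}/A$. All these coordinates start at zero.

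**Instructions.** An *instruction* is a list of constraints $h_j(x)=\langle\nu_j,x\rangle-c_j$ with orthonormal $\nu_j$. Its ideal effect is to project onto $\{h_j=0\text{ for all }j\}$. There are three kinds.

- *Move.* Let $m=\Lambda^2$. To move the content of a node $u$ to a node $v$, project successively with normals
$$-\sin\tfrac{\pi i}{2m}\,e_u+\cos\tfrac{\pi i}{2m}\,e_v,\qquad i=0,\dots,m,$$
and target $0$. This maps $(x_u,x_v)$ to $(0,\cos^m(\frac\pi{2m})\,x_u)$. We do this simultaneously between all nodes of one depth and their left children, or their right children. These instructions have the scale of their tree.
- *Load* (scale $s$). For each data point $z$, the constraint has $\nu_z=r^{-1/2}\sum_{i\in B_z}e_i$ on the input leaves and target $s\sqrt r$. Only the constraints with $z\in U$ will be enforced.
- *Accumulate* (scale $1$). For each output leaf $i$, the normal is proportional to $e_i-e_{{\rm acc},i}/A$ and the target is $0$. This adds $(x_i-y_i)/(A^2+1)$ to $y_i$.

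There are $O(\Lambda^3)$ instructions in total.

**Schedule.** Define two recursive procedures.

- $\mathrm{Drain}(0)$ reads the bit at the input root. $\mathrm{Drain}(l+1)$ moves the left children up to depth $l$, calls $\mathrm{Drain}(l)$, and then does the same for the right children.
- $\mathrm{Fill}(0)$ writes a bit to the output root. $\mathrm{Fill}(l+1)$ calls $\mathrm{Fill}(l)$, moves depth $l$ down to the left children, and then does the same for the right children.

Number the leaves in the order in which their bits are read or written. A *pass* first executes Load. It then interleaves $\mathrm{Drain}(H)$ with $\mathrm{Fill}(H+1)$, writing the running parity and its complement after each read. It ends with Accumulate. The program makes $\lceil\Lambda(A^2+1)\rceil$ passes and then idles.

Time is divided into *rounds*. A read or a write takes one round. An instruction with $k$ constraints is *pulsed* once in each of $kQ^5$ consecutive rounds, except that Load takes $MQ^5$ rounds. The timing does not depend on the data.

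**Controller.** The state of this schedule consists of $O(\Lambda)$ bits of counters and the running parity. One round is therefore computed by a Boolean circuit of size $\Lambda^{O(1)}$. The exponent does not depend on $C_1$, because the counter limits are hard-wired numbers of $O(\Lambda)$ bits.

Arrange the circuit cyclically in layers $0,\dots,V-1$, where $V\ge\Lambda+3$, on an even number $W$ of wires. Each layer pairs up the wires and applies a two-input, two-output gate to each pair. We require the following interface.

- Each instruction has its own wire, which carries $1$ exactly in its pulse rounds. The wire is consulted in layer $0$ for scale $1$, and in layer $\Lambda$ for scale $s$.
- A *read gate* in layer $\Lambda$ receives $(1,0)$ in a read round and outputs $(1,\text{bit})$. In other rounds it receives and outputs $(0,0)$. An identity gate follows it.
- A *write gate* is another identity gate. It receives $(1,0)$ exactly when a $1$ is to be written.

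Now fix $C_1$ so that $Q\ge\Lambda^5WV$. Each layer will take one iteration. A move between depths $l$ and $l+1$ acts on $2^l$ pairs and occurs $O(M/2^l)$ times per pass. A pass thus takes $O(V\Lambda^3MQ^5)\le MQ^6$ iterations, and the whole program takes $O(\Lambda A^2MQ^6)=o(T)$.

### 4.2 The Losses

For each layer, wire and bit value, add a coordinate to $x$, called a *rail*. At iteration $t$ the current layer is $(t-1)\bmod V$. A rail is *on* if it lies in the current layer and matches the intended value of its wire. Otherwise it is *off*. The total dimension is at most $8M+2WV\le n$.

Let $x^{\rm init}$ be the indicator of the initially on rails. We change variables by
$$\kappa=\frac1{100},\qquad R=\frac{\eta\kappa}{\alpha Q},\qquad x=x^{\rm init}+\frac wR,\qquad\zeta=\frac{\tau-1/2}{\kappa R}.$$

A *type* is a possible value of $z$. A type with *margin* $\mu(x)=\langle a,x\rangle-\theta$ has loss $\frac12+\kappa R\mu(x)$. Its *weight* is $Q$ times its probability, and its *batch weight* is $Q$ times its frequency in the batch. It is active ($q=1$) if $\mu>\zeta+\delta$ and inactive ($q=0$) if $\mu<\zeta-\delta$. We assume nothing in between, which accounts for the last sentence of Theorem 4.1.

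When the projections do not act, types with batch weights $\omega$ produce the update
$$x\leftarrow x-\sum q\,\omega\,a,\qquad\zeta\leftarrow\zeta+\kappa^{-2}\Big(\sum q\,\omega-\alpha Q\Big).\tag{2}$$

The distribution consists of the following types, where $c_0=1-1/(2Q)$.

1. **Gates.** For each gate and input pattern, let $\Sigma_1$ be the sum of its two input rails and $\Sigma_2$ the sum of the corresponding output rails in the next layer. There is a type of weight $1$ and margin $c_0\Sigma_1-\Sigma_2-\frac32$. We make three modifications.
   - At the write gate, the margin for input $(1,0)$ has the extra term $-x_{\rm out}$.
   - At the read gate, input $(1,0)$ has two types of weight $1$, with margins $c_0(\Sigma_1-2)-\Sigma_2\pm(x_{\rm in}-s/2)$. The upper sign goes with output $(1,1)$ and the lower with $(1,0)$.
   - At the following identity gate, these two patterns have margins $c_0\Sigma_1-\Sigma_2\mp x_{\rm in}-\frac52$. They undo the displacement of $x_{\rm in}$ caused by the read.
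2. **Dampers.** Each rail $g$ has types with margin $x_g-\theta$, where $\theta$ is uniform on $[\frac12,\frac32]$, of total weight $1/Q$.
3. **Instructions.** Consider a Move or Accumulate instruction with scale $\sigma$ and $k$ constraints, and let $g$ be the rail for the value $1$ of its wire. Each constraint has two types, with margins $\pm h_j(x)-10(1-x_g)$ and weight $\sigma/(2kQ^3)$ each.
4. **Data points.** Each $z\in[N]$ has probability $1/n$ and margin $-h_z(x)-10(1-x_g)$, where $g$ is the rail of Load. These are the types of Load, and their total weight is below $s/Q^3$. To the loss of $z$ we add the penalty $\frac\beta{16}\mathrm{dist}(w,C_z)^2$, where
$$C_z=\big\{w:\langle y,c(U')\rangle\le(1-\tfrac1{512})M\text{ for all }U'\not\ni z\big\}.$$
5. **Constants.** *Ballast* types have constant margins uniform on $[-1,1]$ and total weight $2\kappa^2$. A *top* type has loss $1$ and weight $\alpha Q-\frac W2-\frac W{2Q}-\kappa^2$. All remaining probability has loss $0$.

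Items 1–4 and the ballast have total probability $o(1)$, so this is a valid distribution. Every $a$ has norm at most $11$, and each $C_z$ is closed, convex and contains $0$. Hence the losses satisfy the assumptions of Section 2 on the unit ball. A penalty and its gradient vanish on $C_z$, so (2) applies while $w\in\bigcap_{z\in U}C_z$.

### 4.3 Analysis

The next three lemmas, like Lemma 4.2, are proved in Appendix B. Call a run *regular* if the following hold.

- **(R1)** At every iteration, the batch weight is within $\delta$ of the weight for each gate type, for the top type, and for the set of types of each instruction. The same holds for the dampers of each rail, and for the ballast, restricted to any half-line of $\theta$.
- **(R2)** In every scheduled execution of an instruction of scale $\sigma$, each of its types receives total batch weight at least $\sigma Q/8$ at the pulses. For Load, this is required only of $z\in U$.

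**Lemma 4.3.** *A run is regular with probability $1-o(1)$.*

Operations of scale $1$ disturb the threshold by far more than the input signal $s$ when $T_0\ll n$. The following invariant says that this disturbance decays before layer $\Lambda$. Put $\epsilon_k=\max\{2^{-k},s\}/Q$.

**Condition $(I_t)$.** If $k$ is the current layer, then $|\zeta|\le\epsilon_k$ and every on rail is within $2\epsilon_k+\delta$ of $1$. Every off rail of any layer $k'$ is within $2\epsilon_{k'}$ of $0$.

**Condition $(A_t)$.**

- Every constraint satisfies $|h_j|\le3$. Moreover $\|w_t\|\le\frac12$ and $w_t\in C_z$ for all $z\in U$.
- We have $x_{\rm out}\ge-\frac1{10}$. When a write is due, $x_{\rm out}\le\frac1{10}$.
- We have $|x_{\rm in}|\le\frac1{10}$, except immediately after a read with sign $\pm$, when $|x_{\rm in}\pm1|\le\frac1{10}$. When a read is due, $x_{\rm in}$ is within $s/4$ of $s$ times the intended bit.

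**Lemma 4.4.** *In a regular run, suppose that $(I_t)$ and $(A_t)$ hold. Then the $W/2$ intended gate types are active and all other gate types are inactive. The types of an instruction whose rail is off are inactive. Furthermore, $(I_{t+1})$ holds.*

**Lemma 4.5.** *In a regular run, $(I_t)$ and $(A_t)$ hold for all $t$. At all times $-o(1)\le y_i\le c(U)_i+o(1)$ for every $i$. After the last pass, $y_i=c(U)_i+o(1)$.*

*Proof of Theorem 4.1.* Consider a regular run. The program ends after $o(T)$ iterations, so Lemma 4.5 gives $\langle y,c(U)\rangle\ge(1-o(1))M$ at $\bar w$. If $z\notin U$, then $U$ is one of the sets in the definition of $C_z$. Hence
$$\mathrm{dist}(\bar w,C_z)\ge RA\sqrt M/600 .$$

Let $p_\star$ be the probability of the top type. Then $\alpha-p_\star$ is at least $N/n$ and at most the total probability of the gate types. In Lemma 2.1, take $\psi=1$ on the top type and on $[N]\setminus U$, and place its remaining mass on gate types. All margins at $\bar w$ are $O(1)$, so
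$$\alpha\,\mathrm{CVaR}_{\mathcal D}(\bar w)\ge p_\star+\frac{\alpha-p_\star}2-O(R)+\frac{N-|U|}n\cdot\Omega(\beta R^2A^2M).$$
At $w=0$ the penalties vanish, and $\alpha\,\mathrm{CVaR}_{\mathcal D}(0)\le p_\star+(\alpha-p_\star)/2+O(R)$.

Each data point is absent with probability $(1-1/n)^n\ge1/3$. Since the excess is nonnegative on every run, Lemma 4.3 gives
$$\mathbf E\,\mathrm{ex}(\bar w)\ge\Omega\Big(\frac Nn\,\beta R^2A^2M\Big)-O(R)\ge\Omega\Big(\frac{\beta\eta^2T_0\gamma}{rQ^{16}}\Big)-O(\eta).\qquad∎$$

### 4.4 Tight Rates

Let $\mathcal E(n,T,\eta)$ be the supremum of $\mathbf E\,\mathrm{ex}(\bar w)$ over all instances, for the full batch. Assume that $\eta\le1$ and that $n$ exceeds a constant.

**Lemma 4.6.** $\mathcal E(n,T,\eta)=\Omega\big(\min\{1,1/(\eta T)\}+\eta+n^{-1/2}\big)$.

**Theorem 4.7.**

1. *If $T\le n$ and $\eta\le1/\sqrt T$, then*
$$\mathcal E(n,T,\eta)=\tilde\Theta\Big(\min\Big\{1,\frac1{\eta T}\Big\}+\frac{\beta\eta^2T^2}n\Big).$$
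2. *For $\beta=1$ and every $T$,*
$$\inf_\eta\mathcal E(n,T,\eta)=\tilde\Omega\big(\min\{n,T\}^{-1/2}+\max\{n,T\}^{-1/3}\big).$$
*For $T\le n$, this is attained up to logarithmic factors by $\eta=\min\{\sqrt T,n^{1/3}\}/T$.*

*Proof.* Both upper bounds follow from Theorem 3.3 and $\mathcal E\le1$. Since $\mathcal E=\Omega(\eta)$, Theorem 4.1 yields $\mathcal E=\tilde\Omega(\beta\eta^2T_0\gamma)$ whenever it applies.

For the first claim, take $T_0=T$ if $T\ge\Lambda^{C/2}\sqrt n$. Otherwise $\eta^2T^2/n\le T/n=\tilde O(n^{-1/2})$, and Lemma 4.6 suffices.

For the second, Lemma 4.6 gives the first term. Put $Y=\max\{n,T\}$. The same lemma gives $\Omega(Y^{-1/3})$ unless
$$n^{2/3}\le T\le n^{3/2},\qquad\eta\le Y^{-1/3},\qquad\eta T\ge Y^{1/3}.$$
In this case, $T_0=\min\{T,\eta^{-2}\}\ge n^{2/3}$ meets the hypotheses of Theorem 4.1. If $T_0=T$, then $\eta^2T_0\gamma=\eta^2T^2/Y\ge Y^{-1/3}$. Otherwise $T_0\ge Y^{2/3}$, and $\eta^2T_0\gamma=\gamma\ge Y^{-1/3}$. ∎

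Thus accuracy $\varepsilon$ requires $\min\{n,T\}=\Omega(\varepsilon^{-2})$ and $\max\{n,T\}=\tilde\Omega(\varepsilon^{-3})$. Together with Theorem 3.3, this gives the cost $\tilde\Theta(\varepsilon^{-5})$.

## 5 Conclusions

Large-batch gradient descent on unsmoothed CVaR generalizes in every dimension at the standard step size when $T\ll n$. With at most $n$ full-batch iterations, however, its sample complexity is $\tilde\Theta(\varepsilon^{-3})$, and smoothing reduces this to $O(\varepsilon^{-2})$.

Our hard instance is a worst-case construction with large logarithmic factors, and it does not predict behavior on typical data. The lower bound also requires batches of size at least $(n/T)^2$, up to logarithms. We do not know whether the noise in the threshold improves generalization for batch sizes between $n/T$ and $(n/T)^2$.

## Appendix A Basic Facts

**Lemma A.1** (see [11]). *If $\phi$ is convex and $2$-smooth on $\mathbb R^d$, then $w\mapsto w-\nabla\phi(w)$ is nonexpansive. So is projection onto a closed convex set.*

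**Lemma A.2.** *Let $\Phi$ be a class of functions with values in $[-\rho,\rho]$ and expected Rademacher complexity at most $\mathfrak r$ on $m$ i.i.d. points. For $\lambda\in(0,1]$ and $v\ge1$, with probability at least $1-me^{-v}$, all $\varphi\in\Phi$ satisfy*
$$(P-P_m)\varphi\le\lambda P|\varphi|+4\mathfrak r+\frac{5\rho v}{\lambda m}.$$

*Proof.* By [3, Theorem 2.1], on a subclass with variances at most $a$,
$$\sup(P-P_m)\varphi\le4\mathfrak r+\sqrt{2av/m}+8\rho v/(3m)$$
with probability at least $1-e^{-v}$. Apply this to $\{P|\varphi|\le k\rho/m\}$ with $a=k\rho^2/m$, for $k=1,\dots,m$. The smallest $k$ admitting a given $\varphi$ has $a\le\rho(P|\varphi|+\rho/m)$. Now use $\sqrt{2av/m}\le\lambda a/\rho+\rho v/(2\lambda m)$. ∎

## Appendix B Omitted Proofs

### B.1 Proof of Lemma 4.2

Choose the disjoint sets uniformly at random. Prefix parity is linear over $\mathbb F_2$. It therefore suffices that the parity string of every nonempty $U$ has more than $M/256$ ones.

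For $|U|=k$, the set $\bigcup_{z\in U}B_z$ is a uniform subset of size $j=kr$. It is determined by its $\lfloor j/2\rfloor$ elements of even rank and the lengths of the $\lceil j/2\rceil$ runs of ones in its parity string. The probability of at most $M/256$ ones is therefore at most
$$\binom M{\lfloor j/2\rfloor}\binom{M/256}{\lceil j/2\rceil}\Big/\binom Mj\le(2e/16)^j\le2^{-j},$$
where we used $(a/i)^i\le\binom ai\le(ea/i)^i$. The union bound gives total probability at most $\sum_{k\ge1}(N2^{-r})^k\le1/3$. ∎

### B.2 Proof of Lemma 4.3

Condition (R1) concerns at most $Q$ families, each a single set or a family of half-lines. Apply the Dvoretzky–Kiefer–Wolfowitz inequality [7] to $S$ and then, given $S$, to each batch. With probability $1-o(1)$, all batch frequencies are within $O(\sqrt{\Lambda/\min\{n,b\}})$ of the corresponding probabilities. This is at most $2\gamma/Q^6\le\delta/Q$, which proves (R1).

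There are $O(\Lambda^2M)\le n$ types in item 3. Since $k\le2M$, each has expected count $n\sigma/(2kQ^4)\ge Q$ in $S$. By Chernoff's bound, with probability $1-o(1)$ all these counts are at least half their means.

Given such an $S$, the expected total batch weight of one such type during an execution is at least $\sigma Q^2/4$. For $z\in U$, it is at least $MQ^5\cdot Q/n=sQ/4$. This proves (R2) for the full batch. For minibatches, the corresponding expected number of draws is at least $bs/4\ge Q$. Chernoff's bound and a union bound over $O(nT)$ pairs of a type and an execution complete the proof. ∎

### B.3 Proof of Lemma 4.4

The projections do not act, because $\|w_t\|\le\frac12$, $\tau_t=\frac12+o(1)$ and $\eta=o(1)$. The penalties vanish on $S$, so (2) applies.

*Active types.* By $(I_t)$, all rail errors and $\zeta$ are $O(1/Q)$. The following cases cover all gate types.

- An ordinary or write type has margin at least $0.4-o(1)$ if both its inputs are on, and at most $-0.4+o(1)$ otherwise.
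- The same bounds hold for the undoing types. Both inputs are on only after the corresponding read, and then $\mp x_{\rm in}\ge0.9$.
- When no read is due, both read types have margin below $-\frac12$.
- When a read is due, the rails involved lie in layers $\Lambda$ and $\Lambda+1$. Since $2^{-\Lambda}\le1/n\le s$, their errors and $\zeta$ are $O(s/Q)$. The correct type has margin at least $s/4-o(s)$, and the other at most $-s/4+o(s)$.

An instruction type whose rail is off has margin at most $3-10+o(1)$. The dampers of an off rail have margin at most $-\frac12+o(1)$. Both are inactive.

*Rails.* Let $k$ be the current layer. We have $\delta\le\epsilon_k/Q^2$. An instruction pulsed in this layer has $\sigma=Q\epsilon_k$, so by (R1) its total batch weight is at most $2\sigma/Q^3=2\epsilon_k/Q^2$.

Consider an on rail with value $1+e$. Its gate type subtracts $c_0+O(\delta)$. Its dampers subtract $(\frac12+e-\zeta)/Q+O(\delta)$, and instruction types subtract $O(\epsilon_k/Q^2)$. Its new value is
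$$(1-1/Q)e+\zeta/Q+O(\epsilon_k/Q^2).$$
In absolute value this is at most $2\epsilon_k-\epsilon_k/Q+O(\epsilon_k/Q^2)\le2\epsilon_k$. Each intended rail of the next layer increases by an amount within $\delta$ of $1$. No other rail changes.

*Threshold.* The gate types contribute active batch weight $W/2+O(W\delta)$. The dampers contribute $W/(2Q)+O(W\epsilon_k/Q)$, and the ballast contributes $\kappa^2(1-\zeta)+O(\delta)$. Adding the top type and any pulsed instruction gives
$$\sum q\,\omega=\alpha Q-\kappa^2\zeta+O(W\epsilon_k/Q).$$
By (2), the new value of $|\zeta|$ is $O(W\epsilon_k/Q)\le\epsilon_k/2\le\epsilon_{(k+1)\bmod V}$. ∎

### B.4 Proof of Lemma 4.5

We use induction on $t$. Both conditions hold initially. If they hold before time $t$, then Lemma 4.4 gives $(I_t)$ and shows that the controller has followed the program. It remains to derive $(A_t)$ from the operations performed so far.

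*Instructions.* At a pulse of scale $\sigma$,
$$10|1-x_g|+|\zeta|+\delta\le31\sigma/Q.$$
If $|h_j|$ exceeds this bound, only the type that reduces $|h_j|$ is active. In every case, one pulse changes $h_j$ by at most $2\sigma/Q^3$. Thus $h_j$ moves monotonically into $[-32\sigma/Q,32\sigma/Q]$ and stays there. By (R2), it arrives before the execution ends, provided that initially $|h_j|\le\sigma Q/8$. The same holds for a data point $z\in U$, since $h_z$ starts negative.

The normals are orthogonal, so different constraints do not interact. Hence each projection is performed with an error $O(\sigma/Q)$ *in the direction $\nu_j$*. Meanwhile, the affected coordinates stay on the segment from their starting point to its projection, up to an error of the same kind.

*Trees.* A move makes $m+1$ such projections. The first erases the old content of the destination, and the last leaves $O(\sigma/Q)$ at the source. Projections are nonexpansive and $\cos^m(\frac\pi{2m})=1-O(1/m)$. So a value of size $O(\sigma)$ is transferred with error $O(\sigma/m+m\sigma/Q)=O(\sigma/\Lambda^2)$. A value undergoes at most $\Lambda$ moves in a tree, so its total error is $O(\sigma/\Lambda)$.

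Before each Load, every input leaf is $O(s/Q)$, because it is untouched or was last used as a source. Load sets the leaves in $\bigcup_{z\in U}B_z$ to $s+O(s/Q)$ and does not change the others. Therefore each read sees $s$ times the intended bit, with error $o(s)$. The read shifts $x_{\rm in}$ by $\mp1+O(\delta)$, and the next iteration restores it up to $O(\delta)$.

Before each write, $x_{\rm out}=O(1/Q)$, and writing a $1$ adds $1+O(\delta)$. When Accumulate begins, output leaf $i$ therefore holds $c(U)_i+o(1)$. None of these errors carries over to the next pass.

*Accumulators.* An error $O(1/Q)$ along the normal of Accumulate changes $y_i$ by $O(1/(QA^2))$. So each pass performs
$$y_i\leftarrow y_i+\frac{c(U)_i-y_i+o(1)}{A^2+1}.$$
Starting from $0$, this keeps $y_i$ within $o(1)$ of $[0,c(U)_i]$, also during the execution. After $\lceil\Lambda(A^2+1)\rceil$ passes, $|y_i-c(U)_i|\le e^{-\Lambda}+o(1)$.

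*Conclusion.* Every tree coordinate stays within $o(\sigma)$ of $[0,\sigma]$, apart from $x_{\rm in}$ immediately after a read. This gives $|h_j|\le3$ and the conditions on the two roots. It also shows that every execution starts with $|h_j|=O(\sigma\sqrt r)\le\sigma Q/8$, as was needed above. Next,
$$\|w_t\|^2=O\big(R^2(WV+MA^2)\big)=o(\eta^2T_0)=o(1).$$
Finally, let $z\in U$ and $z\notin U'$. Then $U'\ne U$, and Lemma 4.2 gives $\langle y,c(U')\rangle\le(1-\frac1{256}+o(1))M$. Hence $w_t\in C_z$, and $(A_t)$ holds. ∎

### B.5 Proof of Lemma 4.6

We give a one-dimensional instance for each term.

*The term $1/(\eta T)$.* On $K=[-1,1]$, take the deterministic loss $\frac12-aw$ with $a=\min\{\frac12,\frac\alpha{2\eta T}\}$. All iterates are at most $\frac12$, so the excess is at least $a/2$.

*The term $\eta$.* Put $a=\min\{\alpha,1-\alpha\}/8$, $\rho=a\eta/(2\alpha)$ and $K=[0,\rho]$. The two losses $\frac12\pm(w-\rho/4)$ have probability $a$ each. With probability $2a$, the loss is a constant uniform on $[\frac12-2\rho,\frac12+2\rho]$. The loss is $1$ with probability $\alpha-2a$, and $0$ otherwise. Then
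$$\mathrm{CVaR}_{\mathcal D}(w)=\text{const}+(a/\alpha)\,|w-\rho/4|.$$

With probability at least $\frac12$, the empirical frequencies of these types, and of all half-lines of the uniform part, have error at most $a/100$. Suppose that $w_t\in\{0,\rho\}$ and $|\tau_t-\frac12|<\rho/4$. Exactly one of the two nonconstant losses is active, and it sends $w$ to the other endpoint. The active mass is $\alpha-(\alpha/\eta)(\tau_t-\frac12)$ up to an error of $0.03a$, so $|\tau_{t+1}-\frac12|\le0.06\rho$. By induction, the iterates alternate between the endpoints. Thus $\bar w\in\{0\}\cup[\rho/3,\rho/2]$, and the excess is $\Omega(\eta)$.

*The term $n^{-1/2}$.* On $K=[-1,1]$, let the loss be $(3+zw)/4$ with probability $\alpha$, where $z\in\{\pm1\}$, and $0$ otherwise. Then $\mathrm{CVaR}_{\mathcal D}(w)=(3+w\,\mathbf Ez)/4$. For $\mathbf Ez=\pm1/(4\sqrt n)$, Pinsker's inequality shows that the two laws of $S$ have total variation distance at most $\frac12$. Every algorithm therefore has expected excess $\Omega(n^{-1/2})$ under one of them. ∎
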